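# Logarithmically Many Decisions Suffice: The Limits of Horizon Reduction with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical Reinforcement Learning (HRL) replaces a horizon of $H$ primitive steps with $d$ high-level decisions. The price is a bias, because the best policy over options need not be optimal. Existing regret analyses leave this bias uncontrolled, so they do not tell how small $d$ can be. We determine the trade-off for time-homogeneous finite-horizon problems with values in $[0,1]$ and options with stationary policies. Every such problem admits an $\epsilon$-optimal hierarchy that takes $\tilde O(\log H/\epsilon^2)$ decisions per episode, whatever the numbers of states and actions. A lower bound matches this up to factors polynomial in $\log\log H$ and $\log(1/\epsilon)$. With one more factor $\log H$ in the number of decisions, $\tilde O(\log^4H/\epsilon^4)$ options suffice. Finally, these results require termination conditions that read the clock: without them, $\Omega(\sqrt H)$ decisions can be necessary.

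## 1 Introduction

A standard explanation for the success of HRL is that temporally extended actions, such as options (Sutton et al., 1999), shorten the planning horizon. Drappo et al. (2023) formalize this view through Finite-Horizon Semi-Markov Decision Processes (FH-SMDPs). They express the regret in terms of the number of options $O$ and the expected number of decisions per episode $d$, and propose the result as an objective for option discovery.

This regret is measured against the best policy over options. Against the optimal flat policy, every episode also pays the *bias* of the option set. A small $d$ is therefore useful only if the bias is small too. How far can the horizon be reduced under this constraint, and which problems allow it? One might expect the answer to depend on structure such as bottlenecks or repeated sub-tasks. We show that every time-homogeneous problem allows an exponential reduction, and that in general no more is possible.

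**Contributions** (1) We prove that $\tilde O(\log H/\epsilon^2)$ decisions always suffice for bias $\epsilon$, with no dependence on the state and action spaces (Theorem 6.1). (2) We prove a lower bound that matches in both $H$ and $\epsilon$ (Theorem 6.2). (3) We show that $O$ and $d$ can be polylogarithmic in $H$ simultaneously (Theorem 6.4). (4) We separate stage-dependent from stage-independent termination exponentially (Proposition 6.5).

**Outline** Sections 2 and 3 give the setting and the intuition. Section 4 introduces the main tool, and Section 5 builds two controllers from it. Sections 6 and 7 state the results and sketch the proofs, and Section 8 discusses related works. Complete proofs are in the appendix.

## 2 Preliminaries

**Finite-Horizon MDPs** We consider $\mathcal M=(\mathcal S,\mathcal A,p,r,H)$ with finite state and action spaces and initial state $s_1$. Let $V^*(s,h)$ be the optimal expected reward over stages $h,\dots,H$, with $V^*(s,H+1)=0$. Fix a deterministic optimal policy $\pi^*(s,h)$.

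**Assumption 2.1.** The transitions $p(s'|s,a)$ and the rewards $r(s,a)\ge0$ do not depend on the stage, and $V^*(s,h)\le1$ for all $(s,h)$.

This covers rewards in $[0,1/H]$, bounded total rewards (Jiang and Agarwal, 2018), and the probability of reaching a goal before a deadline.

**Options** A *stationary option* $o$ has a possibly randomized policy $\pi_o(a|s)$, as in Sutton et al. (1999), and a termination probability $\beta_o(s,h)$, as in Drappo et al. (2023). It can start anywhere. Stationarity of $\pi_o$ is what makes the question meaningful, since otherwise $\pi^*$ itself would be an option.

A finite set of options turns $\mathcal M$ into an FH-SMDP. A high-level policy $\mu(s,h)$ takes a *decision*, that is, selects an option, at stage 1 and at each termination. We write $d(\mu)$ for its expected number of decisions.

**Bias** The bias of $\mu$ is $V^*(s_1,1)-V^\mu(s_1,1)$. The *effective horizon* is
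$$d^*(H,\epsilon)=\sup_{\mathcal M}\ \inf\{d(\mu):\ \mu\text{ is a policy over stationary options with bias at most }\epsilon\},$$
where $\mathcal M$ ranges over the MDPs of horizon $H$ that satisfy Assumption 2.1. One-step options give $d^*(H,\epsilon)\le H$.

### 2.1 Notation

Logarithms are in base 2, $\epsilon\in(0,1)$, and $\iota=\log(4\log(2H)/\epsilon)$. The symbols $\tilde O$ and $\tilde\Theta$ hide only absolute constants and powers of $\iota$, so they never hide a factor $\log H$. We write $V$ for $V^*$, and $\nu f$ for the integral of $f$ under $\nu$.

Let $k=2\lceil C\iota\rceil$ for a sufficiently large absolute constant $C$, and set
$$\kappa=\frac1{1920k(k+1)},\qquad w_\ell=960k^22^\ell,\qquad\delta=2e^{-k/42}.$$
Let $L$ be the least integer with $2^L>H/\kappa$, so that $L=O(k\log(2H))$. Any fixed polynomial in $k$, $L$ and $1/\epsilon$, multiplied by $\delta$, is at most $\epsilon/100$ once $C$ is large. We call such terms *negligible*.

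## 3 Motivation and Intuition

The optimal policy reads the clock at every step, whereas the policy of an option cannot. Our agent therefore acts as $\pi^*$ would at a *planned stage* $v$, which may differ from the real stage $h$. We call $v-h$ the *slack*. While the slack is nonnegative, every planned reward arrives before the deadline.

A stationary policy must guess $v$ from the state alone. This is harmless as long as the guesses are accurate compared with the slack. A decision is needed only when the same state can be reached at very different times.

That situation is also an opportunity: an agent that arrived early can pretend that it arrived late, and so gain slack. We show that after $\tilde O(1/\epsilon^2)$ decisions at a given scale, the agent can acquire enough slack to ignore that scale for the rest of the episode. There are only about $\log H$ scales.

## 4 Switching Policies and Segments

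A *switching policy* has a finite library of stationary policies. It decides when to switch, and to which policy, using the whole history and private randomness. Given the past, each action is drawn from the current stationary policy.

**Lemma 4.1.** If a switching policy with a library of size $O$ has bias at most $\epsilon$ and takes at most $d$ decisions in expectation, then some deterministic $\mu$ over $O$ stationary options has bias at most $2\epsilon$ and $d(\mu)\le2d$.

It thus suffices to construct switching policies. Their building block is a *run*. A run starts from a pair $(s,v)$ and sets a counter $t=v$. At each step it stops with a probability that depends on $(s,t,v)$, and it always stops if $v=H+1$. Otherwise it redraws $v$ from a distribution $q(\cdot|s)$ on $[H]$, plays $\pi^*(s,v)$, and increments $t$ and $v$.

Since $q$ depends only on $s$, a run executes one stationary policy and costs at most one decision. Its *gain* $J=v-t$ is the change in slack since it started. Its *exit* is the pair at which it stops.

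**Lemma 4.2 (Segment Lemma).** For each integer *level* $\ell\ge0$ there is a density $G_\ell$ on $[-w_\ell/2,w_\ell/2]$ with the following property. For every distribution $\alpha$ on $\mathcal S\times[H]$ there are $k+1$ runs, a distribution $\nu$ on $\mathcal S\times[H+1]$ and a *planned reward* $R\ge0$ such that, starting from $\alpha$:

**(a)** Every run keeps $|J|\le3(2^\ell-1)$ at all times, and $\alpha V=R+\nu V$.

**(b)** Let the *phase* $\phi\sim G_\ell$ be independent of the starting pair. One can choose a run at random given $\phi$, called the *neutral* run, so that (exit, $\phi+J$) is within total variation $\delta$ of $\nu\otimes G_\ell$. Its expected reward, ignoring the deadline, is at least $(1-\delta)R$.

**(c)** One of the following holds.

- *Noisy case.* There are two distributions over runs, *buy* and *sell*, with exit laws $(1+\eta)\nu$ and $(1-\eta)\nu$ for a function $|\eta|\le1$. Under buy, the final gain satisfies $\mathbb EJ\ge\kappa2^\ell$.
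- *Split case.* There is a measure $\sigma(s,v,v')$ on $\mathcal S\times[H]^2$, symmetric in $v,v'$ and supported on $|v-v'|\ge2^\ell$, with $\sum_{v'}\sigma(s,v,v')\le\nu(s,v)$. Its mass satisfies $|\sigma|+\nu(v=H+1)\ge1/4$.

For each $(\alpha,\ell)$ we fix one such object and one applicable case, and call it a *segment*.

**Trades** A noisy segment is a *trade of scale* $\ell$. Its three moves are the neutral, buy and sell runs, and its outcome is the exit.

A split segment is always played with the neutral run. At its exit $(s,v)$ we draw a *partner* $v'$ with probability $\sigma(s,v,v')/\nu(s,v)$, and no partner with the remaining probability. A partner creates a trade of scale $\lfloor\log|v-v'|\rfloor\ge\ell$. The neutral move keeps $v$, buying moves to the later of $v,v'$, and selling moves to the earlier. Given $s$ and the unordered set $\{v,v'\}$, the neutral outcome is uniform. Buying and selling have densities $1+\eta$ and $1-\eta$ with respect to it, where $\eta=1$ at the later stage and $\eta=-1$ at the earlier.

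In both cases, a buy or a sell at scale $i$ changes the slack by at most $3\cdot2^i$, and a buy gains at least $\kappa2^i$ in expectation. No gain exceeds $H$, so every trade has scale less than $L$. The *credit* is the total gain of all buys and sells made so far.

## 5 Algorithms

Both controllers are described as *ideal processes*, which ignore the deadline. They start from $(s_1,1)$ at level 0, and stop when $v=H+1$ or after $N$ segments. A fresh phase is drawn from $G_\ell$ on entering level $\ell$. Neutral runs add their gain to the phase, while buys and sells leave it unchanged.

After each neutral run, a maximal coupling modifies (exit, phase) with probability at most $\delta$, so that its law is exactly $\nu\otimes G_\ell$. We call such a modification a *correction*. The real agent follows the ideal process until it stops or a correction is required, and from then on keeps one stationary policy.

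### 5.1 Few Decisions

Set
$$\theta=\frac{\epsilon}{16k},\quad P=\frac{160k}{\kappa^2},\quad g=\frac{\theta}{64kP},\quad n=\Big\lceil\frac{2P}{g\theta}\Big\rceil,\quad N=8Lkn.$$

**Algorithm 1**

1. Independently for each scale $i<L$, become a *seller* with probability $\theta$ and a *buyer* otherwise. Set $m_i=\theta$.
2. Group the future trades of each scale into consecutive blocks of $n$. By an independent coin, declare block $u\in[k]$ of each scale *active* with probability $2^{u-k}$.
3. Repeatedly play the segment for the current level and the point mass at the current pair. Outside active blocks, always move neutrally.
4. In a trade of an active block of scale $i$, a buyer buys with probability $gm_i$, and a seller sells with probability $g(1-m_i)$. Otherwise the move is neutral. Then update $m_i\leftarrow m_i\big(1-g(1-m_i)\eta(\text{outcome})\big)$.
5. When an active block of scale $i$ is completed, move to level $i+1$.

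Trades never have a scale below the current level. Hence the level only increases, and each scale sees at most one active block and at most $kn$ trades.

### 5.2 Few Options

Algorithm 1 uses different options for each starting pair. The second controller shares them among many pairs. Set
$$Q=\frac{128k}{\kappa},\quad\Gamma=\frac{2(Q+3)(L+1)}{\kappa}+8,\quad\gamma=\frac{\epsilon^2}{256\Gamma},\quad\bar N=\frac\Gamma\gamma,\quad\zeta=\bar N^{-1/2},\quad N=\Big\lceil\frac{4\bar N}\epsilon\Big\rceil.$$
The agent holds a score $y$, initially 0. Before segment $\tau$, at the pair $x$, its *class* is $(\tau,\ell,y,\lfloor V(x)/\zeta\rfloor)$.

**Algorithm 2**

1. Use the segment for $(\alpha,\ell)$, where $\alpha$ is the law of $x$ given the current class. These laws are defined by induction on $\tau$.
2. If $\nu(v=H+1)\ge1/8$, move neutrally. Otherwise the class is *trading*: attempt a purchase with probability $\gamma$, and move neutrally with probability $1-\gamma$.
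3. In a noisy segment, an attempt plays the buy run and sets $X=J/2^\ell$. In a split segment, it buys if a partner is drawn, and sets $X=1$ if this increased $v$ and $X=0$ otherwise. Round $X$ down to a multiple of $\kappa/2$ and add it to $y$.
4. If $y\ge Q$, move to level $\ell+1$ and reset $y=0$. If $y<-Q/4$, abort. Repeat from step 1.

## 6 Main Results

**Theorem 6.1.** Under Assumption 2.1, there are a finite set of stationary options and a deterministic high-level policy $\mu$ with bias at most $\epsilon$ and
$$d(\mu)=O\Big(\iota^{15}\,\frac{\log(2H)}{\epsilon^2}\Big).$$

Neither $|\mathcal S|$ nor $|\mathcal A|$ appears, even inside a logarithm. The next result shows that both main factors are necessary.

**Theorem 6.2.** For $\epsilon\le1/400$ and every $H$, there is an MDP satisfying Assumption 2.1 in which every switching policy with bias at most $\epsilon$ takes, in expectation,
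$$\Omega\Big(\min\Big\{H,\frac{\log(2+H\epsilon^2)}{\epsilon^2}\Big\}\Big)\ \text{decisions}.$$

Since $\log(2H)=O(\iota\log(2+H\epsilon^2))$, the two theorems determine the effective horizon.

**Corollary 6.3.** For $\epsilon\le1/400$,
$$d^*(H,\epsilon)=\tilde\Theta\big(\min\{H,\ \log(2H)/\epsilon^2\}\big).$$

**Remark** In the range where these bounds are nontrivial, the worst-case bias of the best hierarchy with $d$ decisions is therefore $\sqrt{\log H/d}$, up to the hidden factors. A learner restricted to $d$ decisions pays this bias in every episode, whether its options are given or learned from scratch.

### 6.1 Size of the Option Set

Regret bounds for FH-SMDPs depend on $O$ as well as on $d$. Both can be small at once.

**Theorem 6.4.** Under Assumption 2.1, there are $O=\tilde O(\log^4(2H)/\epsilon^4)$ stationary options and a deterministic high-level policy $\mu$ with bias at most $\epsilon$ and $d(\mu)=\tilde O(\log^2(2H)/\epsilon^2)$.

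The $H$ decision rules of an optimal policy can thus be replaced by polylogarithmically many, on a state space of any size.

### 6.2 The Role of Termination

Drappo et al. (2023) let termination depend on the stage, while the Markov options of Sutton et al. (1999) do not. This difference matters.

**Proposition 6.5.** For $H\ge16$ there is an MDP satisfying Assumption 2.1 in which every policy over stationary options with stage-independent termination $\beta_o(s)$ needs $\Omega(\sqrt H)$ decisions to have bias at most $1/16$.

## 7 Proofs Sketch

**Segment Lemma** We require a weighted mixture of the $k+1$ runs to cancel the first $k$ moments of the gain at every pair $(s,v)$. For bounded gains this is a well-conditioned linear system. We solve it at each state, stop the mass that does not fit, and handle cycles with Brouwer's theorem. The cancellation preserves a polynomial phase density, so timing errors do not accumulate across segments. Its second-order equation shows that whenever the gain fluctuates, some mixture of runs gains slack on average.

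**Theorem 6.1** Buyers and sellers offset each other exactly, so the planned pairs evolve as under $\pi^*$ and no planned value is lost. Sellers may miss the deadline, but their debt is covered $k$ levels later. Only $O(k)$ scales matter at any moment, instead of all $L$. This gives the linear dependence on $\log H$.

**Theorem 6.4** A purchase costs at most about one standard deviation of the value over its segment. The corresponding variances have a bounded sum, so rare purchases are cheap.

**Theorem 6.2** Random delays accumulate at about $\log H$ scales, and the state forgets them. The agent is paid for reporting the total delay accurately, which takes $\Omega(1/\epsilon^2)$ decisions per scale.

## 8 Related Works

Fruit and Lazaric (2017) analyze regret with options in the average-reward setting and identify the bias term. Drappo et al. (2023) introduce the FH-SMDP setting and the parameter $d$ studied here. That work and Drappo et al. (2024) also learn the options' policies, assuming that locally optimal policies are globally optimal. Harb et al. (2018) penalize decisions through a deliberation cost, and Jinnai et al. (2019) prove that finding options that minimize planning time is hard. These works do not bound the number of decisions that a general problem requires.

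Stationary policies are central to horizon-free learning. Li et al. (2021) and Zhang et al. (2022) compare them with non-stationary policies, up to factors that grow with $|\mathcal S|$. Zhou et al. (2026) show that giving up a fraction $1/m$ of the horizon costs $O(|\mathcal S|/m)$, which is a way of obtaining slack at a price that depends on $|\mathcal S|$. Chatterjee and Ibsen-Jensen (2012) bound the memory of finite-horizon strategies, again in terms of the number of states.

The closest bounds free of the instance size concern stochastic orienteering. With budget $B$, its adaptivity gap is $O(\log\log B)$ (Gupta et al., 2012) and $\Omega(\sqrt{\log\log B})$ (Bansal and Nagarajan, 2015). Barak and Talgam-Cohen (2026) study limited adaptivity in stochastic knapsack. These results concern specific problems, whereas ours hold for arbitrary MDPs.

Our proofs borrow several ideas. Lemma 4.1 is the argument of Derman and Strauch (1966). Redrawing the planned stage refines the construction of a stationary policy from an occupancy measure (Altman, 1999). Stopping conflicting stages together resembles the majority vote of Boyer and Moore (1991). Trades that leave the observed law unchanged are inspired by Kyle (1985).

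## 9 Conclusions

Stationary options reduce the horizon of every time-homogeneous problem to $\tilde O(\log H/\epsilon^2)$, and this is optimal up to powers of $\iota$. Our upper bounds are existence results. The options are built from the true model through a fixed point, and we claim no efficient method for computing or learning them. The hidden factors are large and have not been optimized. It remains open whether the optimal number of decisions can be attained with polylogarithmically many options, or with deterministic option policies.

## A Detailed Proof of Lemma 4.2

### A.1 Notation and Setting

Let $B=2^\ell-1$ and $c=240k2^\ell$. In the ring $\mathbb R[z]/(z^{k+1})$ define
$$\lambda_0=1-\sum_{i=1}^kz^i,\qquad\lambda_j=1+z^j\quad(1\le j\le k),\qquad T_J=\exp(-Jz/c).$$
Then $\sum_j\lambda_j=k+1$ and $T_JT_{J'}=T_{J+J'}$. The $\lambda_j$ form a basis. Indeed, $f=\sum_if_iz^i$ has coordinates $y_0=(f_0-\sum_{i\ge1}f_i)/(k+1)$ and $y_i=f_i+y_0$. Each is at most $2\|f\|_1$ in absolute value, where $\|f\|_1=\sum_i|f_i|$.

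Take laws $\omega_0,\dots,\omega_k$ on $[-3B,3B]$. Let $M$ be the matrix whose column $j$ holds the coordinates of $\lambda_j\mathbb E_{\omega_j}T_J$. We have $\|T_J-1\|_1\le e^{3B/c}-1\le1/(40k)$ and $\sum_j\|\lambda_j\|_1=3k+1$. Therefore
$$\|M-I\|_\infty\le\tfrac15,\qquad\|M^{-1}\|_\infty\le\tfrac54,\qquad x:=M^{-1}\mathbf 1\in[\tfrac34,\tfrac54]^{k+1}.\tag{1}$$

Call a measure $a(j,J)$ supported on $|J|\le3B$ *balanced with weight* $\rho\in\mathbb R$ if
$$\sum_{j,J}a(j,J)\lambda_jT_J=(k+1)\rho.$$
Form $M$ from the conditional laws of $J$ given the label $j$, chosen arbitrarily for labels of mass zero. Balance then says exactly that the vector of label masses equals $\rho x$. In particular, each label has mass between $\frac34\rho$ and $\frac54\rho$. The constant coefficient shows that the total mass is $(k+1)\rho$.

### A.2 Construction of the Runs

Consider nonnegative arrays $a(j,s,t,v)$ with $v\in[H+1]$ and integer $t$ satisfying $|v-t|\le3B$. Let $\mathcal K$ be the set of those that are balanced at each $(s,v)$, with $J=v-t$, and whose weights $\bar\rho(s,v)$ satisfy $\sum_s\bar\rho(s,v)\le\alpha(\mathcal S\times[v])$. This set is nonempty, convex and compact. We read $a$ as a table of arrivals and define a map on $\mathcal K$ in three steps. In the first two, $s$ is fixed and omitted.

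**Stopping.** Let $U=\sum_{v\le H}\bar\rho(v)$. For $v,v'\le H$, with $0/0=0$, set
$$\sigma(v,v')=\frac{\bar\rho(v)\bar\rho(v')}U\mathbb 1\{|v-v'|>B\},\qquad f(v)=\sum_{v'}\sigma(v,v'),\qquad\xi(v)=\sum_j\sum_{t:\,|v-t|>B}a(j,t,v).$$
Define $\rho(v)=(\bar\rho(v)-2f(v)-2\xi(v))_+$, $\rho(H+1)=0$ and $\nu=\bar\rho-\rho$. Since $f\le\bar\rho$,
$$f(v)\le\nu(v)\le2f(v)+2\xi(v)\qquad(v\le H).\tag{2}$$

Suppose $\rho(v)>0$, and split the arrivals at $v$ into the parts $|J|\le B$ and $|J|>B$. Let $a^{\rm in},a^{\rm out}$ be their vectors of label masses, and $M^{\rm in},M^{\rm out}$ their matrices. Balance gives $M^{\rm in}a^{\rm in}+M^{\rm out}a^{\rm out}=\bar\rho(v)\mathbf 1$. With $x^{\rm in}=(M^{\rm in})^{-1}\mathbf 1$, (1) yields
$$a_j^{\rm in}\ge\bar\rho(v)x_j^{\rm in}-\tfrac32\xi(v)\ge\rho(v)x_j^{\rm in}>0.$$
Scale label $j$ of the part $|J|\le B$ down to mass $\rho(v)x_j^{\rm in}$, and call the result $\mathsf C(j,t,v)$. If $\rho(v)=0$, set $\mathsf C(\cdot,\cdot,v)=0$. The continuing mass $\mathsf C\le a$ is balanced with weight $\rho$. The stopping mass $a-\mathsf C$ is balanced with weight $\nu$.

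**Redrawing.** If $\rho(v)>0$, then $f(v)<\bar\rho(v)/2$, so more than half of $U$ lies within $B$ of $v$. Any two such stages are therefore within $2B$ of each other.

Let $\mathsf C(j,t)=\sum_v\mathsf C(j,t,v)$ and $\mathsf C_j=\sum_t\mathsf C(j,t)$. For each $v$ with $\rho(v)>0$, the laws of $v-t$ under $\mathsf C(j,\cdot)/\mathsf C_j$ are supported on $[-3B,3B]$. Let $x(v)$ be the corresponding vector in (1), and set
$$q_j(v)=\rho(v)x_j(v)/\mathsf C_j,\qquad\mathsf D(j,t,v)=\mathsf C(j,t)q_j(v).$$
Both are zero when $\rho(v)=0$. The departures $\mathsf D$ are balanced with weight $\rho$ by construction.

We claim that each $q_j$ sums to one unless $\rho$ vanishes identically at this state. Let $F_j=\lambda_j\sum_t\mathsf C(j,t)T_{-t}/\mathsf C_j$. The definition of $x(v)$ gives $\sum_jx_j(v)F_j=(k+1)T_{-v}$. Multiply the balance equation of $\mathsf C$ at $v$ by $T_{-v}$ and sum over $v$:
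$$\sum_j\mathsf C_jF_j=(k+1)\sum_v\rho(v)T_{-v}=\sum_j\Big(\sum_v\rho(v)x_j(v)\Big)F_j.$$
The $F_j$ are linearly independent, because by (1) the $F_jT_v$ form a basis when $\rho(v)>0$. Comparing coefficients proves the claim.

**Moving.** With $\mathsf D(\cdot,\cdot,\cdot,0)=0$, define
$$a'(j,s',t,v)=\alpha(s',v)\mathbb 1\{t=v\}+\sum_s\mathsf D(j,s,t-1,v-1)\,p(s'|s,\pi^*(s,v-1)).$$
This array is balanced with weights
$$\bar\rho'(s',v)=\alpha(s',v)+\sum_s\rho(s,v-1)\,p(s'|s,\pi^*(s,v-1)).\tag{3}$$
Since $\rho\le\bar\rho$, it lies in $\mathcal K$.

The weight $\rho(s,v)$ is continuous in $a$. The entries of $\mathsf C$, and then those of $\mathsf D$, at $(s,v)$ are continuous where $\rho(s,v)>0$ and are bounded by $\frac54\rho(s,v)$. Hence $a\mapsto a'$ is continuous, and Brouwer's theorem gives a fixed point $a$.

Let run $j$ continue with probability $\mathsf C/a$ and redraw from $q_j(\cdot|s)$. At states where it never continues, $q_j$ is arbitrary. The fixed-point equation expresses the arrivals with counter $t$ through $\alpha$ and the arrivals with counter $t-1$. By induction on $t$, the arrays $a$, $\mathsf D$ and $a-\mathsf C$ are therefore the true arrival, departure and exit probabilities of the runs.

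### A.3 Verification

**(a)** The bound on $J$ holds by construction. It also bounds $t$, so every run stops and $\nu$ has mass one. Multiply (3) by $V(s',v)$, sum, and use the Bellman equation. This gives $\alpha V=R+\nu V$ with $R=\sum_{s,v}\rho(s,v)r(s,\pi^*(s,v))$.

**(b)** Let $w=w_\ell=4kc$ and $\mathcal W=[-w/2,w/2]$. Let $G$ be the polynomial $(1-\phi^2/w^2)^{k/2}$, normalized to have integral one on $\mathcal W$, and let $G_\ell$ be its restriction to $\mathcal W$.

Let $z$ act as $c\,\frac{d}{d\phi}$ on polynomials of degree at most $k$, so that $T_J$ acts as the shift $\phi\mapsto\phi-J$. The polynomial $G$ is a multiple of a product of $k$ factors $1\pm\phi/w$, each at least $1/2$ on $\mathcal W$. Thus $|z^iG|\le(2kc/w)^iG=2^{-i}G$ on $\mathcal W$. The functions $\Lambda_j=\lambda_jG/(k+1)$ are therefore nonnegative on $\mathcal W$ and sum to $G$. The neutral run chooses $j$ with probability $\Lambda_j(\phi)/G(\phi)$.

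If $|\phi'|\le w/4$, then $\phi'-J\in\mathcal W$ for every possible gain. By balance, the density of exiting at $(s,v)$ with $\phi+J=\phi'$ is
$$\sum_{j,t}(a-\mathsf C)(j,s,t,v)\,\Lambda_j(\phi'-(v-t))=\nu(s,v)G(\phi').$$
The same computation for the departures gives $\rho(s,v)G(\phi')$. Both claims follow, because the mass of $G_\ell$ outside $[-w/4,w/4]$ is at most
$$\frac{(w/2)(15/16)^{k/2}}{(w/4)(63/64)^{k/2}}=2(20/21)^{k/2}\le\delta.$$

**(c)** Let $\mathbb E_j$ and $\Pr_j$ refer to the final gain of run $j$. Summing the balance equations of the exits gives $\sum_j\lambda_j\mathbb E_jT_J=k+1$. The coefficients of $z$ and $z^2$ read
$$\sum_j\mathbb E_jJ=0,\qquad\mathbb E_1J-\mathbb E_0J=\frac1{2c}\sum_j\mathbb E_jJ^2.$$

Suppose $\sum_j\Pr_j(|J|>B)\ge1/4$. To buy, draw $j$ uniformly and replace 0 by 1. To sell, draw $j$ uniformly and replace 1 by 0. The exit laws $\nu_j$ average to $\nu$ and lie between $\frac34\nu$ and $\frac54\nu$. The two moves thus have exit laws $\nu\pm(\nu_1-\nu_0)/(k+1)$, which have the required form. Buying has mean gain at least $4^\ell/(8c(k+1))=\kappa2^\ell$. This is the noisy case.

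Otherwise $\sum_{s,v}\xi(s,v)<1/4$, since all arrivals with $|J|>B$ stop. Summing (2) gives $1\le\nu(v=H+1)+2|\sigma|+1/2$. Together with the left inequality of (2), this is the split case. ∎

## B Useful Lemmas

*Proof of Lemma 4.1.* Let $o_h$ be the stationary policy used at stage $h$. Define
$$\beta_o(s,h)=\Pr(\text{decision at }h\mid s_h=s,\ o_{h-1}=o),\qquad\mu(o|s,h)=\Pr(o_h=o\mid s_h=s,\ \text{decision at }h).$$
By induction on $h$, this randomized hierarchy has the same law of $(s_h,o_h)$ and the same decision probabilities as the switching policy. It therefore has the same bias and expected number of decisions.

With the options fixed, backward induction gives a deterministic $\mu$ that minimizes $\mathrm{bias}/\epsilon+d(\mu)/d$. The minimum is at most 2, and both terms are nonnegative. ∎

For an ideal process, let $R_\tau\le1$ be the planned reward of segment $\tau$, or zero if that segment is not played. We will declare certain occurrences, including all corrections, to be *faults*. Let $p_f$ be the probability that some fault occurs.

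**Lemma B.1.** Let $A_\tau$ be events, determined before the run of segment $\tau$ starts, such that:

1. On $A_\tau$ the run is neutral. Given $A_\tau$ and the segment's $(\alpha,\ell)$, the starting pair and the phase have law $\alpha\otimes G_\ell$.
2. On $A_\tau$, if no fault has occurred yet, then either the credit is at least $3w_\ell$, or $\ell=0$ and the credit is nonnegative.

Then the real agent has value at least $(1-\delta)\sum_\tau\mathbb E[R_\tau\mathbb 1_{A_\tau}]-7Np_f/\kappa$.

*Proof.* Before the first correction, the gains of the completed neutral runs at a level $\ell'$ telescope to a difference of two phases, which is at least $-w_{\ell'}$. All levels together contribute at least $-2w_\ell$, and the current run at least $-w_\ell$. At level 0, runs have no gain at all. So on $A_\tau$, absent earlier faults, the slack stays nonnegative during the run, and its rewards are really collected.

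By Lemma 4.2(b), the expected reward of the run on $A_\tau$ is at least $(1-\delta)\mathbb E[R_\tau\mathbb 1_{A_\tau}]$. It remains to subtract the contribution of histories with an earlier fault. A run lasts at most $H+3\cdot2^L\le H(1+6/\kappa)$ steps, and any $H$ consecutive steps earn at most 1 in expectation. Its expected reward given any past is thus at most $7/\kappa$. ∎

## C Detailed Proof of Theorem 6.1

**The law of the plan.** The *record* lists the successive pairs. Whenever a partner is drawn, it also lists $s$ and the unordered set $\{v,v'\}$, before the outcome of that trade. Let $\mathcal G$ be the filtration generated by the record, the activity coins, the roles, the moves, and the gains of buys and sells.

Between segments, the phase has law $G_\ell$ given $\mathcal G$. Indeed, a corrected neutral run restores this property, and buys and sells neither read nor change the phase.

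Given the record and the coins, the roles are independent, and the agent is a seller at scale $i$ with probability $m_i$. To see this by induction, consider a trade in an active block. Relative to its neutral law, the outcome has density $1+gm_i\eta$ for a buyer and $1-g(1-m_i)\eta$ for a seller. These average to 1 under the weights $1-m_i$ and $m_i$, and Bayes' rule gives the update in step 4. No other entry of the record involves the roles.

Consequently, given the record and the coins, every trade has its neutral outcome law, and the next pair has law $\nu$. Telescoping Lemma 4.2(a) gives
$$\sum_\tau\mathbb ER_\tau=V(s_1,1)-\mathbb EV(\text{final pair}).$$
Each segment contains a trade or reaches $v=H+1$ with conditional probability at least $1/4$, and there are at most $N/8$ trades. By Azuma's inequality, the process fails to reach $v=H+1$ with probability at most $e^{-N/32}\le e^{-k}$. Hence
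$$\sum_\tau\mathbb ER_\tau\ge V(s_1,1)-e^{-k}.\tag{4}$$

**Faults.** Each $m_i$ is a martingale in the filtration of the record and the coins. It has at most $n$ increments, of size at most $2\theta g$ while $m_i\le2\theta$. Since $ng^2\le1/(16k)$, the maximal Azuma inequality shows that it leaves $[\theta/2,2\theta]$ with probability at most $2e^{-k/2}$. We declare this a fault.

Let $2^iY_i$ be the credit obtained at scale $i$, and let $\chi=\kappa/18$. The normalized gain $X$ of a buy has $|X|\le3$ and conditional mean at least $\kappa$. So $\mathbb Ee^{-\chi X}\le1-\chi\kappa+9\chi^2=1-\chi\kappa/2$. For a buyer, $\exp(-\chi Y_i+\frac{\chi\kappa}2\sum gm_i)$ is therefore a $\mathcal G$-supermartingale, where the sum runs over the past trades of the active block. By Ville's inequality, except with probability $e^{-k}$, a buyer has at all times
$$Y_i\ge\frac\kappa2\sum gm_i-\frac{18k}\kappa.\tag{5}$$
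A violation is also a fault. Altogether, $p_f\le N\delta+3Le^{-k/2}$.

**The credit.** At level $\ell$, call scale $i$ *exposed* if $\ell-k\le i<\ell$, or if $i\ge\ell$ and the block of its next trade is active. Let $A_\tau$ be the event that segment $\tau$ is played with the neutral run and the agent is a buyer at every exposed scale. Condition 1 of Lemma B.1 holds by the independence of the phase.

For condition 2, assume $A_\tau$ and no earlier fault. Scales above $\ell$ have only had trades from split segments, in which buying never loses slack, so they have $Y_i\ge0$. If $\ell=0$, the same holds at scale 0, since no segment of level 0 is noisy. The credit is then nonnegative.

If $\ell\ge1$, the active block of scale $\ell-1$ is complete, so its sum in (5) is at least $ng\theta/2\ge P$. We use (5) for the exposed scales up to $\ell$. If scale $\ell$ is not exposed, then $Y_\ell=0$. Below $\ell-k$ we use $Y_i\ge-3n$. For large $C$ we have $3n\le2^k$, so the credit is at least
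$$2^{\ell-1}\frac{80k}\kappa-2^{\ell+1}\frac{18k}\kappa-3n2^{\ell-k}\ \ge\ \frac{3k}\kappa2^\ell\ \ge\ 3w_\ell.$$

**Few scales are exposed.** Let $\mathcal F_\tau$ be generated by the record before segment $\tau$ and the coins of the completed blocks. The law of the record depends on the coins only through the level. Hence each coin keeps its prior law until its block is completed. Given $\mathcal F_\tau$, the expected number of exposed scales is at most $k+Z_\tau$, where
$$Z_\tau=\sum_{\ell\le i<L}2^{u_i-k}$$
and $u_i$ is the block of the next trade at scale $i$.

Fix $\ell'<L$, and let $W$ be the sum of the activation probabilities of the completed blocks of scales at least $\ell'$. Then $e^W\mathbb 1\{\text{all these blocks were inactive}\}$ is a supermartingale, since $(1-x)e^x\le1$. It exceeds $e^k$ with probability at most $e^{-k}$.

All completed blocks at or above the current level were inactive, and successive blocks double their probability. After a union bound over $\ell'$, with probability at least $1-Le^{-k}$ we have, for all $\tau$,
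$$Z_\tau\le L2^{1-k}+2k\le1+2k.$$

Absent a fault, each exposed scale has a seller with conditional probability at most $2\theta$, and a buyer buys with probability at most $2\theta$. Since $R_\tau$ is $\mathcal F_\tau$-measurable,
$$\mathbb E[R_\tau\mathbb 1_{A_\tau^c}]\le2\theta(3k+2)\,\mathbb ER_\tau+p_f+Le^{-k}\le\frac\epsilon2\,\mathbb ER_\tau+p_f+Le^{-k}.$$

With (4) and Lemma B.1, the bias is at most $\epsilon/2$ plus negligible terms, and so at most $\epsilon$. The library is finite, and there are at most $N+1$ decisions. Finally, $P=O(k^5)$ and $n=O(k^{13}/\epsilon^2)$, so $N=O(k^{15}\log(2H)/\epsilon^2)$. Replacing $\epsilon$ by $\epsilon/2$ and applying Lemma 4.1 completes the proof. ∎

## D Detailed Proof of Theorem 6.4

Given the class, the pair and the phase have law $\alpha\otimes G_\ell$. This follows by induction: after either move, the new phase is independent of the new pair and of $X$, given the old class.

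**Number of segments.** Trading classes have $\ell<L$, so the level never exceeds $L$. The potential $(Q+3)\ell+y$ is at most $(Q+3)(L+1)$ and does not decrease at resets. It gains at least $\gamma\kappa/2$ in expectation in each trading class. Every other class ends the process with probability at least $1/8$. The expected number of segments is therefore at most $\bar N$, and the cap $N$ is reached with probability at most $\epsilon/4$.

**Faults and credit.** Let $\chi=\kappa/32$. The rounded increment $X'$ of an attempt lies in $[-4,3]$ and has mean at least $\kappa/2$ given the class. Thus $\mathbb Ee^{-\chi X'}\le1-\chi\kappa/2+16\chi^2=1$. The expectation of $e^{-\chi y}+L-\ell$ therefore never increases, resets included. An abort has $e^{-\chi y}\ge e^k$. Declaring aborts to be faults, we get $p_f\le N\delta+(L+1)e^{-k}$.

At level 0 the credit is nonnegative. At level $\ell\ge1$, before any abort, it is at least $Q2^{\ell-1}-Q2^\ell/4\ge3w_\ell$. So Lemma B.1 applies, with $A_\tau$ the event that segment $\tau$ is played without an attempt.

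**Cost of the purchases.** Fix a class, and let $V_0\in[0,1]$ be the lower end of its value bin. The next pair has law at most $2\nu$ after an attempt. Its overall law $\nu'$ thus satisfies $|\nu'-\nu|\le\gamma\nu$. With $\Delta=\nu V-\nu'V$ and $\varsigma^2=\nu[(V-V_0)^2]$, we get
$$|\Delta|\le\gamma\varsigma,\qquad\alpha V-\nu'V=R+\Delta.$$
Moreover,
$$\tfrac12\varsigma^2\le\nu'[(V-V_0)^2]=\alpha[(V-V_0)^2]+\nu'[V^2]-\alpha[V^2]+2V_0(R+\Delta).$$

Sum over all classes, weighted by their probabilities. Let $\Sigma$, $\bar\Delta$ and $\bar R$ be the resulting sums of $\varsigma^2$, $|\Delta|$ and $R$. Telescoping gives $\bar R\le1+\bar\Delta$ and
$$\tfrac12\Sigma\le\bar N\zeta^2+1+2(\bar R+\bar\Delta)\le4(1+\bar\Delta).$$
By Cauchy–Schwarz, $\bar\Delta^2\le\gamma^2\bar N\Sigma\le\epsilon^2(1+\bar\Delta)/32$. Hence $\bar\Delta\le\epsilon/4$.

The final pair has value zero unless the cap is reached or a fault occurs. Therefore $\bar R\ge V(s_1,1)-\epsilon/2-p_f$. By Lemma B.1, the real value is at least $(1-\delta)(1-\gamma)\bar R-7Np_f/\kappa\ge V(s_1,1)-\epsilon$.

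**Size.** The expected number of decisions is at most $\bar N+1=\tilde O(L^2/\epsilon^2)$. There are $O(N\cdot L\cdot(Q/\kappa)/\zeta)=\tilde O(L^4/\epsilon^4)$ classes, each with $k+1$ stationary policies. Lemma 4.1, with $\epsilon/2$ in place of $\epsilon$, completes the proof. ∎

## E Proofs of the Lower Bounds

### E.1 Proof of Theorem 6.2

The claim is trivial for $H<4$. Otherwise set
$$n=\min\{\lfloor(400\epsilon)^{-2}\rfloor,\lfloor H/4\rfloor\},\qquad m=\lfloor\log(H/n)\rfloor-1,\qquad T=nm.$$

The MDP has rounds $i=1,\dots,T$, with delays $D_i=2^{\lceil i/n\rceil-1}$. Round $i$ starts in a state $\mathsf u_i$. With equal probabilities, and whatever the actions, the agent reaches a state $\mathsf c_i$ either directly or through a corridor of $D_i$ states. Let $Y_i$ be the total delay so far, so that $\mathsf c_i$ is reached at stage $2i+Y_i$.

In $\mathsf c_i$ the agent reports an integer $x\in[0,n(2^m-1)]$. With probability $1-1/(2T)$ it proceeds to the next round, or to a sink after round $T$. Otherwise it enters a corridor that, $H-2i-x\ge1$ steps later, pays
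$$f_i(x)=\operatorname{clip}_{[0,1]}\Big(\frac12-\frac{x-\mathbb EY_i}{16\sqrt nD_i}\Big)$$
and leads to the sink. There are no other rewards, so Assumption 2.1 holds. The payment meets the deadline exactly when $x\ge Y_i$. Since $f_i$ is nonincreasing, reporting $Y_i$ is optimal.

Round $i$ is reached with a probability $q_i\ge1/2$, independently of delays and reports. Condition on reaching it. Since $\operatorname{Var}Y_i\le nD_i^2/3$, we have $|Y_i-\mathbb EY_i|\le2\sqrt nD_i$ with probability at least $11/12$. On this event $f_i(Y_i)\in[3/8,5/8]$, and any report outside $[Y_i,Y_i+D_i)$ lowers the payment by at least $1/(16\sqrt n)$.

The two outcomes of the current delay give disjoint intervals. The stationary policy in force at $\mathsf u_i$ therefore hits the correct one with probability at most $1/2$. Let $p_i$ be the conditional probability of a decision after $\mathsf u_i$, up to and including $\mathsf c_i$. The report is correct with probability at most $1/2+p_i$. If $d$ is the expected number of decisions, then $\sum_iq_ip_i\le d$, and
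$$\mathrm{bias}\ge\frac1{32T\sqrt n}\sum_iq_i\Big(\frac5{12}-p_i\Big)\ge\frac{5T/24-d}{32T\sqrt n}.$$
If $d\le T/8$, the bias is at least $1/(384\sqrt n)>\epsilon$. Hence $d>nm/8$, which is the claimed bound. ∎

### E.2 Proof of Proposition 6.5

Let $m=\lfloor\sqrt H/2\rfloor$, $q=1/(4m)$ and $D_i=m+1-i$. After the initial state, the agent crosses zones $1,\dots,m$. Zone $i$ is a path of $D_i$ states. Its last state returns to its first with probability $q$, causing a delay $D_i$, and otherwise leads to a state $\mathsf c_i$.

In $\mathsf c_i$ the agent either continues or quits. Quitting enters a corridor whose payment of $1/2$ meets the deadline exactly when the total delay is at most $D_i$. Continuing from $\mathsf c_m$ enters a corridor whose payment of 1 meets the deadline exactly when there was no delay. All these paths fit in the horizon. Quitting with no delay loses at least $1/4$ in value. Continuing from $\mathsf c_i$ with delay exactly $D_i$ loses $1/2$.

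Let $a_i$ be the probability of entering zone $i$ with no delay, and $e_i$ the probability of quitting at $\mathsf c_i$ with no delay. With $\bar e=\sum_ie_i$, we have $(1-q)a_i\ge3/4-\bar e$. Let $p_i$ be the probability of reaching $\mathsf c_i$ with no delay and taking a decision in zone $i$ or at $\mathsf c_i$. Then $\sum_ip_i\le d$.

Consider the option in force just before an undelayed entry into zone $i$. Let $b$ be its probability of terminating during one pass through the zone or at $\mathsf c_i$, and let $y$ be its probability of quitting at $\mathsf c_i$. Because termination ignores the stage, it survives two passes and $\mathsf c_i$ with probability at least $(1-b)^2$. Also $(1-b)^2(1-y)\ge1-2b-(1-b)y$. The agent therefore repeats zone $i$ once, as its only delay, and then continues, with probability at least
$$q\big((1-q)a_i-2p_i-e_i\big).$$
Summing the two kinds of loss gives
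$$\mathrm{bias}\ge\frac{\bar e}4+\frac q2\Big(m\big(\tfrac34-\bar e\big)-2d-\bar e\Big)\ge\frac3{32}-\frac d{4m}.$$
A bias of at most $1/16$ thus requires $d\ge m/8$. ∎
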